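\documentclass[10pt,conference,fleqn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tp}{T_{\mathrm p}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\up}{u_{\mathrm p}}
\newcommand{\yp}{y_{\mathrm p}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\ym}{y_{\mathrm{p,meas}}}
\newcommand{\yhat}{\hat y_{\mathrm f}}
\newcommand{\ytil}{\tilde y_{\mathrm f}}
\newcommand{\Hup}{H_{u\mathrm p}}
\newcommand{\Hyp}{H_{y\mathrm p}}
\newcommand{\Huf}{H_{u\mathrm f}}
\newcommand{\Hyf}{H_{y\mathrm f}}
\newcommand{\Hyup}{H_{yu\mathrm p}}
\newcommand{\Lup}{L_{u\mathrm p}}
\newcommand{\Lyp}{L_{y\mathrm p}}
\newcommand{\Lyup}{L_{yu\mathrm p}}
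\newcommand{\Luf}{L_{u\mathrm f}}
\newcommand{\Lyuf}{L_{yu\mathrm f}}
\newcommand{\Qup}{Q_{u\mathrm p}}
\newcommand{\Qyp}{Q_{y\mathrm p}}
\newcommand{\Qnp}{Q_{\mathrm{np}}}
\newcommand{\Qyuf}{Q_{yu\mathrm f}}
\newcommand{\Eup}{E_{u\mathrm p}}
\newcommand{\Eyp}{E_{y\mathrm p}}
\newcommand{\Euf}{E_{u\mathrm f}}
\newcommand{\Exy}{E_{x_y}}
\newcommand{\SV}{\Sigma_V}
\newcommand{\eop}{\hfill$\Box$}

\title{A Short Proof of Best Linear Unbiased Prediction
using Noise-Free Signal Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal matrix model represents a linear time-invariant system by its
recorded trajectories. Smith, Abdalmoaty and Yin used such a model to give
the best linear unbiased predictor of the future output. In their setting
the record is noise-free and spans all trajectories, the past window and
future input determine the future output, and the online output
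measurements have zero-mean noise of known positive definite covariance.
This paper gives a simpler proof of their theorem. The prediction is part
of a system trajectory, and every unbiased linear predictor is exact on
trajectories. The prediction error is therefore the error that any
competitor would make on a projection of the noise. Unbiasedness,
optimality and uniqueness follow from this one identity.
\end{abstract}

\section{Introduction}

Predictive control needs a forecast of the response to each candidate
input. For a linear time-invariant (LTI) system Willems'
lemma~\cite{willems} allows this forecast to be made from a matrix of
recorded signals, known as a Signal Matrix Model (SMM). With exact
measurements over a long enough past window the forecast is
exact~\cite{rapisarda}. Many linear predictors share this property, but
they differ in their response to measurement noise.

Subspace Predictive Control (SPC)~\cite{favoreel} chooses a predictor by a
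least-squares fit to the record. The method in~\cite{interp} fits a
trajectory to the online measurements by weighted least squares. Smith,
Abdalmoaty and Yin~\cite{smith} construct a predictor from two LQ
factorisations of a noise-free record. Their main result
\cite[Theorem~6]{smith} states that it is the best linear unbiased
estimate (BLUE) of the future output, and gives its covariance. The proof
develops a minimal parametrisation of all trajectories, reduces the
prediction to a regression, and compares covariances by matrix
calculation. A variant based on the singular value decomposition is
treated in~\cite{mazare} using Lagrange multipliers.

We prove the same theorem by evaluating an arbitrary competitor on two
trajectories: the true one, and the one that the SMM predictor fits to the
measurements. No description of the set of unbiased predictors is needed.
Neither the Gauss--Markov theorem nor any result proved in~\cite{smith} is
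invoked.

Two earlier arguments are close to ours. The first is the classical
projection proof of the Gauss--Markov--Aitken theorem~\cite{aitken}, in
which the least-squares weights are a projection of the weights of any
unbiased estimator. Freedman~\cite{freedman} gives a concise version, and
the last step of our proof is this idea. The second is due to De~Persis
and Tesi \cite[Theorem~3]{templates}. For autonomous systems and
unweighted least squares they write the prediction error as a continuation
map applied to the projected noise, and use this to bound the error. Our
key identity is its counterpart with inputs and weighting. We observe that
every unbiased linear predictor can serve as the continuation map, so that
the identity also proves optimality.

\subsection{Notation}

Stacked column vectors are written as $(a,b,\dots)$. Expectation and
covariance are denoted by $\mathcal E\{\cdot\}$ and $\cov(\cdot)$. For
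symmetric matrices $X\succeq Y$ means that $X-Y$ is positive semidefinite.
Matrix names follow~\cite{smith}, and all references to that work are to
its arXiv version.

\section{Data-Driven Prediction}

\subsection{Problem Formulation}

Let $G$ be a causal LTI system with $n_u$ inputs, $n_y$ outputs and a
minimal realisation of order $n_x$. A \emph{trajectory} is an input-output
sequence of length $T=\Tp+\Tf$ that $G$ generates from some initial state.
It is written as $(\up,\yp,\uf,\yf)$, where the subscripts mark the first
$\Tp$ (past) and last $\Tf$ (future) samples. The trajectories form a
linear space.

The inputs $\up$ and $\uf$ are known and the past output is measured as
\begin{equation}
\label{e:noise}
\ym=\yp+v,\quad \mathcal E\{v\}=0,\quad \cov(v)=\SV,
\end{equation}
with $\SV$ known and positive definite. The i.i.d.\ noise of~\cite{smith}
is the special case $\SV=I_{\Tp}\otimes\Sigma_v$.

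A \emph{linear predictor} has the form
\begin{equation}
\label{e:competitor}
\ytil=F\ym+f(\up,\uf),
\end{equation}
with $F$ a matrix. We allow $f$ to be any function, so all predictors that
are linear or affine in $(\up,\ym,\uf)$ are included. The predictor is
\emph{unbiased} if $\mathcal E\{\ytil\}=\yf$ whatever the trajectory, that
is, if
\begin{equation}
\label{e:exact}
\yf=F\yp+f(\up,\uf)\quad\text{on every trajectory.}
\end{equation}

\begin{problem}[BLUE]
\label{p:blue}
Find an unbiased linear predictor $\yhat$ such that
$\cov(\ytil)\succeq\cov(\yhat)$ for every unbiased linear predictor
$\ytil$.
\end{problem}

\subsection{Signal Matrix Models}

The columns of the signal matrix $H$ are the length-$T$ windows of a
noise-free record. Its block rows are $\Hup$, $\Hyp$, $\Huf$ and $\Hyf$,
and the first two together are denoted by $\Hyup$. The theorem
in~\cite{smith} assumes that the SMM specifies $G$ uniquely. This
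hypothesis is used there in the following two ways.

\begin{itemize}
\item[A1.] The set of trajectories is $\range(H)$.
\item[A2.] A trajectory with $(\up,\yp,\uf)=0$ has $\yf=0$.
\end{itemize}

Willems' lemma \cite[Theorem~1]{willems} is the usual means of ensuring
A1. It states that A1 holds if $G$ is controllable and the Hankel matrix
of the recorded input with $T+n_x$ block rows has full row rank. The
excitation assumed in~\cite{smith} is sufficient for this.

Assumption A2 is the uniqueness used in the proof of
\cite[Lemma~4]{smith}. It also follows from the equality
$\rank(\Hyup)=n_u\Tp+n_x$, which is needed for the predictor there to be
defined. Indeed, the linear map from the initial state and $\up$ to
$(\up,\yp)$ then has rank equal to the dimension of its domain. A zero
past thus forces a zero initial state, and $\uf=0$ gives $\yf=0$.

By~(\ref{e:exact}), no unbiased linear predictor exists without
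A2.\footnote{The size condition $n_y\Tp\ge n_x$ in~\cite{smith} does not by
itself give A2 or the rank equality. Take $y(k)=(u(k-2),u(k-2))$ and
$\Tp=1$.}

\section{Optimal Multi-step Prediction}

\subsection{Factorisation of the Signal Matrix}

We recall the matrices defined in~\cite{smith}. Gram--Schmidt
orthogonalisation of the rows, with dependent rows skipped, gives the LQ
factorisations
\begin{align}
\begin{bmatrix}\Hup\\ \Hyp\end{bmatrix}
&=\begin{bmatrix}\Lup&0\\ \Lyup&\Lyp\end{bmatrix}
  \begin{bmatrix}\Qup^T\\ \Qyp^T\end{bmatrix},\label{e:LQ}\\
\Huf\Qnp&=\Luf\Qyuf^T.\nonumber
\end{align}
Here the columns of $\Qnp$ are an orthonormal basis of the null space of
$\Hyup$. By construction $[\Qup\ \Qyp]$ and $\Qyuf$ have orthonormal
columns, and $\Lup$, $\Lyp$ and $\Luf$ have full column rank. The
remaining blocks are defined by the product
$L=H\,[\Qup\ \ \Qyp\ \ \Qnp\Qyuf]$, which has the form
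\begin{equation}
\label{e:L}
L=\begin{bmatrix}
\Lup&0&0\\ \Lyup&\Lyp&0\\ S_{uu}&S_{uy}&\Luf\\ S_{yu}&S_{yy}&\Lyuf
\end{bmatrix}.
\end{equation}
The next lemma ensures that the predictor is well defined. It and the
results that follow are proven in the Appendix.

\begin{lemma}
\label{l:inv}
Under A1 the matrices $\Lup$ and $\Luf$ are invertible.
\end{lemma}

\subsection{The Optimal Predictor}

The predictor of~\cite{smith} is
\begin{equation}
\label{e:pred}
\yhat=\Eup\up+\Eyp\ym+\Euf\uf,
\end{equation}
where\footnote{The definition of $\Psi$ is printed in~\cite{smith} with
$\Euf^{-1}$ in place of $\Euf$. This is a misprint: $\Euf$ need not be
square, and the proof there also requires $\Euf$.}
\begin{align*}
W&=(\Lyp^T\SV^{-1}\Lyp)^{-1},\qquad \Exy=W\Lyp^T\SV^{-1},\\
\Euf&=\Lyuf\Luf^{-1},\qquad \Psi=S_{yy}-\Euf S_{uy},\\
\Eyp&=\Psi\Exy,\\
\Eup&=(S_{yu}-\Euf S_{uu}-\Eyp\Lyup)\Lup^{-1}.
\end{align*}
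Note that $\Exy\Lyp=I$, so $\Pi=\Lyp\Exy$ is a projection onto
$\range(\Lyp)$.

\begin{theorem}[Smith, Abdalmoaty and Yin]
\label{t:blue}
Assume A1, A2 and the noise model~(\ref{e:noise}). Then~(\ref{e:pred}) is
the BLUE of $\yf$, it is the only solution of Problem~\ref{p:blue}, and
\begin{equation}
\label{e:cov}
\cov(\yhat)=\Psi(\Lyp^T\SV^{-1}\Lyp)^{-1}\Psi^T.
\end{equation}
\end{theorem}

The reason is that $(\up,\ \yp+\Pi v,\ \uf,\ \yhat)$ is a trajectory.
Applying~(\ref{e:exact}) to it shows that if a competitor has error $Fv$,
then $\yhat$ has error $F\Pi v$.

\subsection{Comparison with the Original Proof}

Once the inverses are known to exist, the argument in~\cite{smith} has
five stages:
\begin{enumerate}
\item showing that a further block of the second LQ factorisation
      vanishes;
\item deducing that $L$ parametrises all trajectories;
\item eliminating the inputs to obtain a regression;
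\item deriving the unbiasedness constraint for that regression and
      factoring its solutions through $\Psi$;
\item writing the covariance difference as a square by means of an
      auxiliary matrix.
\end{enumerate}
A textbook proof of the Gauss--Markov theorem would shorten the last two
stages but would still rely on the first three. We need only the inclusion
$\range(L)\subseteq\range(H)$, which holds by definition. Stages 1--4 are
replaced by exhibiting one trajectory and substituting it
into~(\ref{e:exact}). Stage~5 becomes the fact that $\Pi v$ and
$(I-\Pi)v$ are uncorrelated.

This also closes a small gap. The factorisation in stage~4 does not exist
for every unbiased predictor, as the example in Section~\ref{ss:example}
shows.

\section{Consequences for Predictive Control}

Two properties of interest for control come with the proof.

\begin{corollary}
\label{c:control}
Under the assumptions of Theorem~\ref{t:blue}:

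{\it a)} For given $G$, $\Tp$, $\Tf$ and $\SV$, all noise-free records
satisfying A1 give the same predictor and the same covariance.

{\it b)} If the trajectory depends on $v$, as it does under feedback, the
error $\yhat-\yf$ still has zero mean and the covariance
in~(\ref{e:cov}). This remains the least error covariance among
predictors~(\ref{e:competitor}) with fixed $F$ and $f$
satisfying~(\ref{e:exact}).
\end{corollary}

Part {\it a)} qualifies the closing remark in~\cite{smith} on experiment
design. The factors $\Psi$ and $\Lyp$ depend on the noise-free record, but
the product~(\ref{e:cov}) does not.

\subsection{Example}
\label{ss:example}

Take $y(k+1)=y(k)+u(k)$ with $\Tp=\Tf=2$ and $\SV=\sigma^2I_2$. The
zero-input responses are constant, so $\Lyp$ is a single column with equal
entries and $\Pi$ replaces each of the two noise samples by their average.
The predictor
\begin{align*}
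\tilde y(k+1)&=y_{\mathrm{meas}}(k-1)+u(k-1)+u(k),\\
\tilde y(k+2)&=y_{\mathrm{meas}}(k)+u(k)+u(k+1),
\end{align*}
is unbiased, with $F=I_2$ and covariance $\sigma^2I_2$. The BLUE therefore
has error $\Pi v$ and covariance $\sigma^2\Pi$. Since $F$ has rank two and
$\Psi$ has one column, $F$ does not factor through $\Psi$.

\section{Conclusions}

For a noise-free SMM satisfying A1 and A2, all unbiased linear predictors
agree on measurements that the system could have produced. They differ
only in how they use the residual $(I-\Pi)v$. This residual is
uncorrelated with the rest of the noise, so any use of it adds variance.
The predictor of~\cite{smith} is optimal because it ignores the residual.
As in~\cite{smith}, no optimality is claimed when the record itself is
noisy.

\appendix

\subsection{Proof of Lemma~\ref{l:inv}}

Every $\up$ occurs in some trajectory, so by A1 the matrix
$\Hup=\Lup\Qup^T$ is onto. Keeping $G$ at rest over the past window gives,
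for every $\uf$, a trajectory $(0,0,\uf,\yf)=Hg$, and here
$g\in\range(\Qnp)$. So $\Huf\Qnp=\Luf\Qyuf^T$ is onto. Thus $\Lup$ and
$\Luf$ are onto, and both have full column rank.\eop

\subsection{Proof of Theorem~\ref{t:blue}}

\emph{The prediction is part of a trajectory.}
By A1 and~(\ref{e:LQ}) the true past is $\up=\Lup x_u$,
$\yp=\Lyup x_u+\Lyp x_y$ for some $x_u$, $x_y$. Put
\begin{align*}
\hat x_y&=\Exy(\ym-\Lyup x_u)=x_y+\Exy v,\\
z&=\Luf^{-1}(\uf-S_{uu}x_u-S_{uy}\hat x_y).
\end{align*}
Multiplying out~(\ref{e:L}) gives
\begin{equation}
\label{e:fit}
L\,(x_u,\hat x_y,z)=(\up,\ \yp+\Pi v,\ \uf,\ \yhat),
\end{equation}
as the last block, $(S_{yu}-\Euf S_{uu})x_u+\Psi\hat x_y+\Euf\uf$,
is~(\ref{e:pred}). This vector is in $\range(H)$ and so is a trajectory.

\emph{Unbiased predictors are exact on trajectories.}
Let $\ytil$ be any unbiased linear predictor~(\ref{e:competitor}). One
exists, since by A2 the map $(\up,\yp,\uf)\mapsto\yf$ is well defined and
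linear on trajectories, and can be extended linearly.
Applying~(\ref{e:exact}) to the true trajectory and to~(\ref{e:fit}) gives
\begin{equation}
\label{e:key}
\ytil=\yf+Fv,\qquad \yhat=\yf+F\Pi v.
\end{equation}
In particular $\yhat$ is unbiased.

\emph{Projection reduces the covariance.}
We have $\Pi\SV=\Lyp W\Lyp^T$ and $(I-\Pi)\Lyp=0$, so
$\Pi\SV(I-\Pi)^T=0$. Hence $\Pi v$ and $(I-\Pi)v$ are uncorrelated, and
by~(\ref{e:key}),
\[
\cov(\ytil)=\cov(\yhat)+\cov\bigl(F(I-\Pi)v\bigr)\succeq\cov(\yhat).
\]
As $\SV$ is positive definite, equality forces $F=F\Pi$, and then
$\ytil=\yhat$ by~(\ref{e:key}). Finally,~(\ref{e:pred}) gives
$\cov(\yhat)=\Psi\Exy\SV\Exy^T\Psi^T=\Psi W\Psi^T$.\eop

\subsection{Proof of Corollary~\ref{c:control}}

For {\it a)}, Problem~\ref{p:blue} does not involve the record and has
only one solution. For {\it b)}, the identities~(\ref{e:key}) hold for
every trajectory and every value of $v$. The errors are therefore $Fv$ and
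$F\Pi v$ however the trajectory is chosen, and their means and covariances
are unchanged.\eop

\end{document}
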